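# Memorization-Dilation for Any Number of Classes: Sharp Noise Thresholds for Label Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The memorization-dilation (MD) model of Nguyen, Levie, Lienen, Kutyniok and Hüllermeier describes how fitting noisy labels degrades neural collapse. Its main theorem states that label smoothing (LS) dilates the class clusters less than cross-entropy (CE). That theorem covers two classes, and its noise threshold vanishes as the two losses approach each other. We extend the model to any number of classes and prove that the optimal dilation is strictly decreasing in the smoothing parameter. Our thresholds do not depend on that parameter, and the cluster shapes need only have finite variance. For two classes with small weight decay, and for Gaussian clusters as the feature dimension grows, the threshold has the optimal constant. For arbitrary shapes it has the optimal order as the number of classes grows. We also show that LS can dilate more than CE at higher noise.

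## 1 Introduction

Late in the training of a classifier, the last-layer features of each class concentrate around their mean, and the means become equidistant. This is *neural collapse* (NC) (Papyan et al., 2020). Label noise disturbs it: a network that moves mislabeled samples away from their true class also spreads the test features of that class. Nguyen et al. (2023) call these effects *memorization* and *dilation*. Their MD model links the two linearly, with a slope $C_{MD}$.

Let $\eta$ be the noise level, and let $D_\alpha$ be the distance between class means under the smoothing parameter $\alpha$. The value $\alpha=0$ corresponds to CE. Put
$$\nu_0:=\eta D_0^2/C_{MD}^2,\qquad \gamma:=D_0/D_\alpha .$$
Theorem 4.3 of Nguyen et al. treats two classes, bounded clusters, and $\alpha$ large compared with the weight decay. It states that LS has smaller normalized dilation than CE if
$$\nu_0<\tfrac12(1-1/\gamma)^2. \tag{1}$$
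The multi-class case is left open there.

For clusters of a fixed shape, we prove that every increase of $\alpha$ reduces the dilation in each of these settings:

- **Two classes** with weight decay at most $10^{-3}$, whenever $\nu_0\le1$. The constant $1$ is optimal.
- **Any number of classes with Gaussian clusters**, below a threshold that tends to the optimal value $1$ as the feature dimension grows.
- **Any number $N$ of classes with arbitrary finite-variance clusters**, below a threshold of the optimal order $(\log N)^{-2}$.

We also extend (1) itself to every $N$, for clusters whose shape may change with their size.

## 2 Related Work

NC is commonly analyzed by treating the features as free variables (Mixon et al., 2020; Fang et al., 2021). In that setting, Zhou et al. (2022) show that CE and LS lead to the same geometry, and Guo et al. (2025) compute how its scale depends on $\alpha$. Nonnegative features are treated by Nguyen et al. (2023) and, under class imbalance, by Dang et al. (2024).

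LS was introduced by Szegedy et al. (2016) and studied under label noise by Lukasik et al. (2020). Wei et al. (2022) show that its advantage can disappear at high noise, by comparing noisy and clean population risks. Our reversal examples concern a different quantity, the spread of the features.

The closest work is Nguyen et al. (2023), and we know of no later extension of their MD theorem. We take from them the model and the idea of eliminating the noisy features first. They then locate the optimum separately for each loss, which requires a gap between the losses. We instead follow the Lagrange multiplier of the memorization constraint as $\alpha$ varies.

## 3 Layer-peeled model with positive features

Let $M\ge N\ge2$ and $\lambda_W,\lambda_H>0$. Write $\operatorname{lse}(\theta)=\log\sum_ie^{\theta_i}$ and $y_n^{(\alpha)}=(1-\alpha)e_n+\frac\alpha N\mathbf 1$. The regularized loss of a feature $h\in\mathbb R^M$ with label $n$ is
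$$\ell_n(W,h):=\operatorname{lse}(Wh)-\langle y_n^{(\alpha)},Wh\rangle+\lambda_H\|h\|^2 .$$
As in the MD model, the classifier and the class means solve
$$\min_{W,\ h_n\ge0}\ \sum_{n=1}^N\ell_n(W,h_n)+\lambda_W\|W\|^2. \tag{2}$$
Define
$$\delta:=2\sqrt{\tfrac N{N-1}\lambda_W\lambda_H},\quad \epsilon:=\tfrac{N-1}N\delta,\quad \chi:=\frac{\delta}{2\lambda_W},\quad t_\alpha:=\log\Big(\frac N{\alpha+\delta}-N+1\Big).$$
Throughout, $\delta<1$ and $0\le\alpha<1-\delta$, so that $t_\alpha>0$.

**Lemma 3.1.** *The minimizers of (2) are given by $h_n=\sqrt{t_\alpha/\chi}\,\hat h_n$ and $w_n=\chi(h_n-\bar h)$. Here the $\hat h_n\geq0$ are orthonormal and $\bar h=\frac1N\sum_nh_n$. In particular, $D_\alpha^2=2t_\alpha/\chi$.*

This is the NC configuration of Nguyen et al. (2023, Theorem 3.2). Appendix A verifies the scale in our normalization. We fix one frame $(\hat h_n)$ for all $\alpha$.

## 4 The multi-class Memorization-Dilation model

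### 4.1 The model

Let $\pi_{jn}\ge0$ be the fraction of the corrupted samples of class $j$ that receive label $n\ne j$, so that $\sum_{n\ne j}\pi_{jn}=1$.

**Definition 4.1.** Let $\eta\in(0,1]$ and $C_{MD}>0$, and let $W,h_n$ be as in Lemma 3.1. Let $\mu_r^n$ be centered distributions on $\mathbb R^M$. The problem $\mathcal{MD}$ is to minimize $F(r)+\eta G(U)$ over $r\ge0$ and $U=(u_{jn})$ with $u_{jn}\in\mathbb R_+^M$, where
$$F(r)=\sum_n\int\ell_n(W,h_n+v)\,d\mu_r^n(v),\qquad G(U)=\sum_j\sum_{n\ne j}\pi_{jn}\,\ell_n(W,u_{jn}),$$
subject to
$$\eta\sum_{n\ne j}\pi_{jn}\|u_{jn}-h_j\|\le C_{MD}\,\frac r{D_\alpha}\qquad\text{for every }j .$$

For $N=2$ this is the original model. The left side of the constraint is the memorization in class $j$, and $\rho=r/D_\alpha$ is the *normalized dilation*. As in the original model, positivity is imposed on the means and the noisy features, but not on $h_n+v$.

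**Assumption 4.2.** The distribution $\mu_r^n$ is the law of $r\xi_n$, where the *shape* $\xi_n$ satisfies $\mathbb E\xi_n=0$ and $\mathbb E\|\xi_n\|^2=1$.

### 4.2 Results

**Theorem 4.3.** *Under Assumption 4.2, the optimal normalized dilation $\rho_*(\alpha)$ is unique and does not depend on $(\pi_{jn})$. It is strictly decreasing on $[0,1-\delta)$ in each of the following cases.*

1. *$N=2$, $\lambda_W\lambda_H\le10^{-6}$ and $\nu_0\le1$. For $N=2$ and arbitrary weight decay, $\nu_0\le1/15$ suffices.*
2. *$N\ge3$, $\xi_n\sim\mathcal N(0,I/M)$ and $\displaystyle\nu_0\le\frac M{M+9\max\{N,t_0^2\}}$.*
3. *$N\ge2$ and $\displaystyle\nu_0\le\frac{\epsilon}{\epsilon+3t_0\log N}$.*

*In these cases the memorization is also strictly decreasing in $\alpha$, and the misclassification probability of the clean features $h_n+r_*\xi_n$ is nonincreasing. For Gaussian shapes this probability is strictly decreasing.*

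For example, take $N=2$ and $\lambda_W=\lambda_H=10^{-3}$. The bound on $\nu_0$ is then about $18$ times that in (1) for $\alpha=0.1$, and about $130$ times for $\alpha=0.01$.

**Theorem 4.4 (sharpness).**

1. *For every $\nu_0>1$ there are instances with $N=2$, bounded shapes, arbitrarily small weight decay and $\alpha>4\sqrt{\lambda_W\lambda_H}$ in which $\rho_*(\alpha)>\rho_*(0)$.*
2. *For every $\nu_0>1$, all $N,M,\eta$ and all shapes, there are a weight decay and an $\alpha>0$ with $\rho_*(\alpha)>\rho_*(0)$.*
3. *Fix $\delta\in(0,4/5)$. For all large $N$ there is an instance with bounded shapes and $\nu_0=11\epsilon/\log^2N$ in which $\rho_*$ is not decreasing.*

In each example, $C_{MD}$ is chosen to give the stated $\nu_0$. Since $t_0\sim\log N$, part 3 matches Theorem 4.3(3) up to a factor $33+o(1)$.

The last result does not use Assumption 4.2.

**Theorem 4.5.** *Let $\alpha>0$. Suppose that each $\mu_r^n$ is supported in the ball of radius $Ar$, and that $F$ is strictly increasing for the LS loss. If*
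$$A^2\nu_0\le\frac{(1-1/\gamma)^2}{N(N-1)},$$
*then every LS minimizer has smaller normalized dilation than every CE minimizer.*

For $N=2$ this recovers (1) in the form that the proof of Nguyen et al. uses. Their Lemma C.6 contains the factor $A$ and relies on the monotonicity of $F$.

## 5 Conclusion

In the MD model, LS reduces memorization and dilation for any number of classes, and the benefit grows with the smoothing parameter. This holds up to a noise threshold that does not depend on the smoothing, and it can fail beyond it.

For two classes we have not determined the optimal constant when $\lambda_W\lambda_H>10^{-6}$. We also keep two simplifications of the original model: the classifier and class means are frozen, and clean samples are not memorized.

## A Theoretical support for Lemma 3.1

The function $\operatorname{lse}(\theta)-\langle y_n^{(\alpha)},\theta\rangle$ is strictly convex modulo $\mathbb R\mathbf1$. Its gradient at $t_\alpha e_n$ is $\delta(\mathbf 1/N-e_n)$. Positivity gives $\sum\|h_n\|^2\ge\frac N{N-1}\sum\|h_n-\bar h\|^2$, with equality exactly when the $h_n$ are orthogonal. Hence the objective of (2) is at least a constant plus
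$$\sum_n\Big(\lambda_W\|w_n\|^2-\delta\langle w_n,h_n-\bar h\rangle+\tfrac{N\lambda_H}{N-1}\|h_n-\bar h\|^2\Big)=\lambda_W\sum_n\|w_n-\chi(h_n-\bar h)\|^2 .$$
The constant is attained exactly when the $h_n$ are orthogonal, $w_n=\chi(h_n-\bar h)$, and $Wh_n\in t_\alpha e_n+\mathbb R\mathbf 1$. Given the first two conditions, the last says $\chi\|h_n\|^2=t_\alpha$. ∎

## B Theoretical support for Theorem 4.3

### B.1 Preparation

We use $t=t_\alpha\in(0,t_0]$ as the parameter, so the goal is to show that $\rho_*$ increases with $t$. Put
$$q=\frac1{e^t+N-1},\qquad P=e^tq=1-(N-1)q,\qquad \nu=\frac{\eta D_\alpha^2}{C_{MD}^2}=\frac{\nu_0t}{t_0}.$$
Then $\delta/N\le q$, $\epsilon\le1-P$, and $y_1^{(\alpha)}=(P+\epsilon,\,q-\frac\delta N,\dots,q-\frac\delta N)$.

For $u\in\mathbb R^N$, let $p(u)=\operatorname{softmax}(tu)$ and
$$\phi(u)=\tfrac1t\operatorname{lse}(tu)-\langle y_1^{(\alpha)},u\rangle+\tfrac\epsilon2\|u\|^2,\qquad \Gamma(R)=\min_{u\ge0,\ \|u-e_2\|\le R}\phi(u)-\phi(e_1).$$
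Since $\nabla\phi(e_1)=\frac\delta N(0,1,\dots,1)$, the unique minimizer of $\phi$ on $\mathbb R^N_+$ is $e_1$. The function $\Gamma$ is convex, strictly decreasing on $[0,\sqrt2]$, and zero afterwards.

Choose a class $n$ uniformly at random. Let $\zeta\in\mathbb R^N$ be the vector $(\langle\xi_n,\hat h_i\rangle)_i$ with entries $1$ and $n$ exchanged. Then $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le1$.

**Lemma B.1.** *Up to an additive constant, $\min_U(F+\eta G)=Nt\,J(\rho)$, where*
$$J(\rho)=f(\rho)+\eta\Gamma(R),\qquad R=\rho\sqrt{\frac2{\eta\nu}},\qquad f(\rho)=\frac{F(\rho D_\alpha)-F(0)}{Nt}.$$
*Under Assumption 4.2,*
$$f(\rho)=\tfrac1t\,\mathbb E\big[\operatorname{lse}(t(e_1+\sqrt2\rho\zeta))-\operatorname{lse}(te_1)\big]+\epsilon\rho^2 .$$

*Proof.* Project $u_{jn}$ onto the span of the $\hat h_i$. This preserves the logits, gives nonnegative coordinates, and increases neither the norm nor the distance to $h_j$.

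Measure coordinates in units of $\|h_1\|=D_\alpha/\sqrt2$. Since $\lambda_H\|h_1\|^2=\epsilon t/2$, the loss $\ell_n$ becomes $t\phi$ after the pair $(n,j)$ is relabeled $(1,2)$. The constraint on the rescaled distances $R_{jn}$ reads $\sum_n\pi_{jn}R_{jn}\le R$. Jensen's inequality gives $\sum_n\pi_{jn}\Gamma(R_{jn})\ge\Gamma(R)$, and using the minimizer that defines $\Gamma(R)$ for every pair attains this bound.

In $F$, the terms linear in $\xi_n$ have mean zero, which gives the formula for $f$. ∎

### B.2 The optimal noisy feature

For a point $u=(x,y,0,\dots,0)$, write
$$z=1-y,\quad p_0=\frac1{e^{tx}+e^{ty}+N-2},\quad p_1=e^{tx}p_0,\quad p_2=e^{ty}p_0,$$
$$\Delta=P-p_1=(p_2-q)+(N-2)(p_0-q).$$

**Lemma B.2.** *For $0<R<\sqrt2$, the minimizer defining $\Gamma(R)$ has this form, with $x^2+z^2=R^2$. There is $\beta>0$ such that, with $m=\beta+\epsilon$,*
$$mx=\epsilon+\Delta,\qquad mz\le\delta+p_2-q, \tag{3}$$
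*with equality in the second relation if $y>0$. Moreover,*
$$0<x<1,\quad 0<z\le1,\quad p_2\ge p_0\ge q,\quad (N-1)(p_0-q)\le\Delta\le\beta x,$$
*and $x\le z$ if $N=2$. The triple $(x,y,\beta)$ is continuous in $(t,R)$. Finally, $\Gamma'(R)=-\beta R$, and $\beta\to0$ as $R\to\sqrt2$.*

*Proof.* Given $\beta>0$, minimize $\phi+\frac\beta2\|\cdot-e_2\|^2$ over points of the stated form with $x,y\ge0$. The $x$-derivative at $x=0$ is $p_1-P-\epsilon<0$. So $x>0$, and (3) are the optimality conditions. When both are equalities, subtraction gives
$$m(z-x)=\delta/N-(N-2)(p_0-q). \tag{4}$$

We claim that $p_0\ge q$. If $x\le z$, this follows from $e^{tx}+e^{ty}\le e^{t(x+y)}+1\le e^t+1$. Suppose that $x>z$. Then $y>0$, since otherwise $x>1$ and $\Delta<0$, contradicting (3). Now (4) forces $N\ge3$ and $p_0>q$.

It follows that $e^{tx}+e^{ty}\le e^t+1$, so $y<1$ and $x\le1$. The value $x=1$ would force $y=\Delta=0$ and hence $\beta=0$. The bounds on $\Delta$ follow from its definition and (3). The derivatives in the other coordinates equal $p_0-q+\delta/N>0$, so the point is optimal on all of $\mathbb R_+^N$.

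Its distance from $e_2$ is continuous in $\beta$ and runs from $\sqrt2$ to $0$. At distance $R$, the point is the unique constrained minimizer, which depends continuously on $(t,R)$. It determines $\beta$ through (3). Finally, $\Gamma(R')\ge\Gamma(R)-\frac\beta2(R'^2-R^2)$ for all $R'$. Together with the continuity of $\beta$, this gives the derivative. ∎

### B.3 The behavior of $G$

We now vary $t$ with $\rho$ fixed, so that $t(x^2+z^2)$ is constant. A dot denotes $t\,\partial_t$. At each $t$, at least one of two systems holds:

- **(I)** both relations in (3) are equalities;
- **(II)** $mx=\epsilon+\Delta$ and $y=0$.

Each system defines a smooth local branch, and $\dot\beta$ refers to such a branch. Put
$$c=1-\tfrac{x+z}2>0,\quad d=z-x,\quad S=(N-2)p_0,\quad g=tp_1p_2,\quad g^*=tPq .$$

On branch (II), we have $\dot x=-(1+x^2)/(2x)$, and differentiation gives
$$\dot\beta=m\frac{1+x^2}{2x^2}+tp_1(1-p_1)\frac{1-x^2}{2x^2}+\frac{tP(1-P)}x. \tag{5}$$

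On branch (I), write $u=(x,y)$ and $a=(x,-z)$. Let $\Sigma$ be the upper left $2\times2$ block of $\operatorname{diag}(p)-pp^\top$, and let $Q=t\Sigma+mI$. Since $Q\succ0$ and $a\ne0$, the implicit function theorem applies. Differentiating $\nabla\phi+\beta a=0$, including the $t$-dependence of $y_1^{(\alpha)}$, gives
$$Q(\dot u+\tfrac a2)=\big((N-1)g^*,-g^*\big)-t\Sigma(u-\tfrac a2)+(\tfrac m2-\dot\beta)a .$$
The constraint gives $\langle a,\dot u+\frac a2\rangle=0$. Pairing with $Q^{-1}a$, which is a positive multiple of $(\omega_1,-\omega_2)$, yields
$$\dot\beta=\frac m2+\frac{\omega_1b_1+\omega_2b_2}{\omega_1x+\omega_2z}, \tag{6}$$
where
$$\omega_1=mx+tp_2Sx-gd,\qquad b_1=cg-\tfrac t2p_1Sx+(N-1)g^*,$$
$$\omega_2=mz+tp_1Sz+gd,\qquad b_2=cg+\tfrac t2p_2S(1+y)+g^* .$$

**Lemma B.3.** *Let $N\ge3$ and $\beta\le\vartheta(1-P)$ with $\vartheta\le1$. On either branch,*
$$\dot\beta\ge\frac m2+(1-\vartheta)T,\qquad T:=tq\Big(P+\frac{N-2}2q\Big)=\frac{t(1-\|p(e_1)\|^2)}{2(N-1)} .$$

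*Proof.* On (II), this follows from (5) and $tP(1-P)\ge T$. On (I), we first show that $\omega_1,\omega_2>0$. Only $\omega_2$ is in question when $d<0$, and only $\omega_1$ when $d>0$.

If $d<0$, then (3), (4) and $p_0\le p_2$ give
$$\frac{|d|}z\le\frac{(N-2)(p_0-q)}{p_2-q}\le\frac S{p_2},$$
so $\omega_2>0$.

If $d>0$, then (4) gives $p_0-q<\delta/N\le q$. Since $x+y=1-d$,
$$q^{-1}-p_0^{-1}\ge e^t-e^{t(x+y)}\ge td\,e^{t(x+y)} .$$
Multiplying by $p_0^2$ gives $gd\le\frac{p_0}q(p_0-q)\le2(p_0-q)\le\Delta<mx$. So $\omega_1>0$.

Next, $b_2\ge T$ because $p_2,p_0\ge q$. Also $(N-1)(p_0-q)\le\beta$ gives $p_0\le(1+\vartheta)q$. Using $p_1\le P$, we obtain
$$b_1\ge g^*\big(1+\tfrac12(1-\vartheta)(N-2)\big)\ge(1-\vartheta)T .$$
Since $x,z\le1$, the claim follows from (6). ∎

**Lemma B.4.** *Let $N=2$. On either branch, $\dot\beta>m/2$. Moreover, let $0<K\le\frac32$ and $\Theta=K\beta-\epsilon/2$. Then $\dot\beta>(K+\frac12)\beta$ whenever*
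$$cg+\tfrac67g^*>z\Theta. \tag{7}$$

*Proof.* The second claim is equivalent to $\dot\beta-m/2>\Theta$. On (II), we have $z=1$, and (5) gives $\dot\beta-m/2\ge cg+g^*$. This proves both claims there.

On (I), we have $d=\epsilon/m$, and (6) becomes
$$\dot\beta-\frac m2=\frac{(cg+g^*)(x+z)}{x^2+z^2+gd^2/m}>0 .$$
We may assume $\Theta>0$. Since $\epsilon\le q$, we have $d=x\epsilon/(\epsilon+\Delta)\le xq/p_2$. Hence $gd\le xg^*\le\frac{x+z}2g^*$. Also $\Theta d/m\le d(\frac32-2d)\le\frac9{32}$. Therefore
$$\Theta\big(x^2+z^2+gd^2/m\big)\le(x+z)\big(z\Theta+\tfrac9{64}g^*\big).$$
By (7) and $\frac9{64}<\frac17$, this is less than $(x+z)(cg+g^*)$. ∎

### B.4 The behavior of $F$

By Lemma B.1, $f'(\rho)=2\rho(\epsilon+\Lambda)$, where
$$\Lambda=\frac{\mathbb E\langle p(e_1+\sqrt2\rho\zeta)-p(e_1),\zeta\rangle}{\sqrt2\rho}=t\int_0^1\mathbb E\operatorname{Var}_{p(e_1+s\sqrt2\rho\zeta)}(\zeta)\,ds .$$
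Here $\operatorname{Var}_p(\zeta)=\sum_{i<j}p_ip_j(\zeta_i-\zeta_j)^2$. Finite variance justifies differentiation under the expectation. Let $\sigma(s)=1/(1+e^{-s})$ and $\tau=\tanh(t/2)$.

**Lemma B.5.**

*(a) For all shapes, $0\le\Lambda\le t/2$ and $\dot\Lambda\le(1+2\log\frac N2)\Lambda$.*

*(b) For Gaussian shapes, $\dot\Lambda\le\Lambda\le\frac tM(1-\|p(e_1)\|^2)\,e^{6t^2\rho^2/M}$.*

*(c) For $N=2$, we have $\Lambda\le\bar\Lambda(t):=2tP/(t+2)$. Moreover, $\dot\Lambda\le\kappa\Lambda$ for every $\kappa\in(0,1]$ that satisfies*
$$\kappa\tau-2g^*\ge\tfrac{\sqrt2}3(1-\kappa)^{3/2}. \tag{8}$$
*If (8) holds at some $t$, it holds at all larger $t$.*

*Proof.* (a) We have $\operatorname{Var}_p(\zeta)\le\frac14(\max\zeta-\min\zeta)^2\le\frac12\|\zeta\|^2$. Let $H(p)\le\log N$ be the entropy. Then
$$t\,\partial_t\log(p_ip_j)=\log(p_ip_j)+2H(p)\le2\log(N/2).$$

(b) Put $p=p(e_1+\sqrt2\rho\zeta)$ and $p^*=p(e_1)$. Gaussian integration by parts gives $\Lambda=\frac tM\mathbb E(1-\|p\|^2)$. For every $u$,
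$$\partial_t\|p(u)\|^2=\sum_{i,j}p_ip_j(p_i-p_j)(u_i-u_j)\ge0,$$
so $\dot\Lambda\le\Lambda$.

Jensen's inequality in the softmax denominator gives $p_i\le p_i^*\exp(\sqrt2\rho t\langle e_i-p^*,\zeta\rangle)$. For $i\ne j$ we have $\|e_i+e_j-2p^*\|^2\le6$, so $\mathbb Ep_ip_j\le p_i^*p_j^*e^{6t^2\rho^2/M}$. Now sum over $i\ne j$.

(c) Put $X=(\zeta_2-\zeta_1)/\sqrt2$, so that $\mathbb EX^2\le1$. Then
$$\Lambda=\mathbb E[X^2k(\rho X)],\qquad k(s)=\frac{\sigma(t(2s-1))-\sigma(-t)}s .$$
By convexity of $\sigma$ on the negative axis, $k$ is nondecreasing for $s\le\frac12$. For $s\ge\frac12$, the bound $\sigma(w)\le\min\{\frac12+\frac w4,1\}$ gives
$$k(s)\le\min\Big\{\frac t2-\frac{t-2\tau}{4s},\ \frac Ps\Big\}.$$
The first expression increases in $s$ and the second decreases. They meet at $s=\frac12+\frac1t$, with value $\bar\Lambda$.

Let $\psi(w)=(1-w^2)\operatorname{artanh}w$, so that $\psi(\tau)=2g^*$. Then
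$$\frac{\dot k}k=\frac{\psi(w)+\psi(\tau)}{w+\tau},\qquad w=\tanh\frac{t(2s-1)}2 .$$
This is a chord slope of $\psi$. As $\psi$ is convex on $(-1,0]$, it suffices to bound it for $w\ge0$. There,
$$\psi(w)-\kappa w\le(1-\kappa)w-\tfrac23w^3\le\tfrac{\sqrt2}3(1-\kappa)^{3/2},$$
so (8) gives $\dot k\le\kappa k$. The last assertion holds because $\kappa\tau-\psi(\tau)$ is convex in $\tau\ge0$ and vanishes at $0$. ∎

The value $\kappa=1$ always satisfies (8). We also use the following values.

| $\kappa$ | valid for $t\ge$ | left side of (8) exceeds | right side is below |
|---|---|---|---|
| 0.85 | 1.25 | 0.038 | 0.028 |
| 0.6 | 2.4 | 0.134 | 0.120 |
| 0.5 | 3 | 0.181 | 0.167 |
| 0.4 | 4 | 0.244 | 0.220 |

### B.5 The optimal dilation

**Lemma B.6.** *The function $J$ has a unique minimizer $\rho_*\in(0,\sqrt{\eta\nu})$, characterized by*
$$\beta=\nu(\epsilon+\Lambda). \tag{9}$$
*Suppose that for every $t\in(0,t_0]$, each branch through the optimum satisfies*
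$$\dot\beta>\beta+\nu\dot\Lambda. \tag{10}$$
*Then $\rho_*$ is strictly increasing in $t$.*

*Proof.* The function $J$ is strictly convex. Its slope is negative at $0$, because $f'(0)=0$, and positive at $R=\sqrt2$. In between,
$$J'(\rho)=\frac{2\rho}\nu\,\Phi,\qquad \Phi:=\nu(\epsilon+\Lambda)-\beta .$$
This gives (9).

Fix $\rho=\rho_*(t)$. By continuity, the solution at each nearby $t'$ lies on one of the at most two branches through the solution at $t$. Since $\dot\nu=\nu$, condition (10) says that $\dot\Phi<0$ on each of them. So $\rho_*(t')-\rho_*(t)$ has the sign of $t'-t$ for all $t'$ near $t$. A function with this property at every point of an interval is strictly increasing. ∎

### B.6 Completing the proof

We verify (10) in each part of Theorem 4.3.

**Part 3.** By Lemma B.5(a),
$$\Lambda+2\dot\Lambda\le t\big(\tfrac32+2\log\tfrac N2\big)<3t_0\log N .$$
Hence (9) gives $\beta+2\nu\dot\Lambda<\epsilon$. Likewise, $\beta\le\nu(\epsilon+t/2)<\epsilon\le1-P$. Lemma B.3 or B.4 now gives $\dot\beta\ge(\beta+\epsilon)/2>\beta+\nu\dot\Lambda$.

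**Part 2.** Put $B=\max\{N,t_0^2\}$, so that $\nu/M\le(1-\nu)/(9B)$. Since $\rho_*^2\le\nu$, the exponential in Lemma B.5(b) is at most $e^{2/3}<2$. Therefore $\nu\Lambda\le\frac49(1-\nu)T$.

Using $1-\|p(e_1)\|^2\le2(1-P)$ and $t/B\le1/\sqrt3$, we also get $\nu\Lambda\le\frac13(1-\nu)(1-P)$. So Lemma B.3 applies with $1-\vartheta=\frac23(1-\nu)$, and
$$\dot\beta\ge\frac{\beta+\epsilon}2+\frac32\nu\Lambda=\beta+\nu\Lambda+\frac{(1-\nu)\epsilon}2>\beta+\nu\dot\Lambda .$$

**Part 1.** If $\kappa$ satisfies (8), then $\nu\dot\Lambda\le\kappa\beta$. By Lemma B.4, it suffices to prove (7) with $K=\kappa+\frac12$.

Here $p_2=\sigma(t(2c-1))$, $\Delta=p_2-q$, and $x\le1-c\le z$. From $mz\le\Delta+2\epsilon$ we obtain
$$z\Theta=Kmz-(K+\tfrac12)\epsilon z\le K\Delta+(\tfrac32K-\tfrac14)\epsilon\qquad\text{if }c\le\tfrac12. \tag{11}$$

Call the two hypotheses **(S)** ($\lambda_W\lambda_H\le10^{-6}$ and $\nu_0\le1$) and **(G)** ($\nu_0\le\frac1{15}$). Under (S), we have $\epsilon<0.001415$ and $t_0>6.55$, so $\nu\le\min\{1,t/6.55\}$.

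*Case 1: (S) with $t\le1.25$, or (G) with $t\le3$.* Take $K=\frac32$. The function $q(t+2)$ decreases from $1$. Evaluating it at the right endpoint shows that $\nu<\frac27q(t+2)<\frac13$. By (9),
$$\Theta\le\tfrac32\nu\bar\Lambda<\tfrac67g^*,$$
which gives (7).

*Case 2: (S) with $1.25\le t\le3$.* We split the range into two intervals $[t_-,t_+]$ and choose a constant $\bar c$ for each. Define
$$E_1=\frac{\sigma(-(1-2\bar c)t_+)-\sigma(-t_+)}{t_+},\quad E_2=\frac{(1-\bar c)(\epsilon+\bar\Lambda(t_+))}{6.55},\quad E_3=\sqrt{\frac5{6\bar c}}\;\frac{\bar ct_+}{\sinh(\bar ct_+)} .$$

| $[t_-,t_+]$ | $K$ | $\bar c$ | $E_1>$ | $E_2<$ | $E_3>$ |
|---|---|---|---|---|---|
| $[1.25,\,2.4]$ | 1.35 | 0.35 | 0.101 | 0.100 | 1.37 |
| $[2.4,\,3]$ | 1.1 | 0.41 | 0.106 | 0.104 | 1.12 |

Suppose that $c\ge\bar c$. Then $\Delta/t=\int_{1-2c}^1\sigma'(ts)\,ds\ge E_1$, whereas $\Delta\le\beta x$ gives $\Delta/t\le E_2$. This contradicts the table, so $c<\bar c$.

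The identity $\Delta=\frac2t\sqrt{gg^*}\sinh(ct)$ and the AM–GM inequality give
$$cg+\tfrac56g^*\ge\sqrt{\frac5{6c}}\;\frac{ct}{\sinh(ct)}\,\Delta\ge E_3\Delta\ge K\Delta .$$
The function $g^*=t\sigma'(t)$ is log-concave, so its endpoint values show that $g^*\ge0.135$ on $[1.25,3]$. Thus $(\frac67-\frac56)g^*>2\epsilon$, and (7) follows from (11).

*Case 3: $t\ge3$ and $c\le\frac12$.* Under (G), we have $\Delta\le\beta\le\frac2{15}$. So $p_1\ge0.8$, and $c\le\frac12$ is automatic.

Take $K=1$. By (11), it suffices to show that $cg+Lq>p_2$, where $L=1+\frac67tP-\frac{5\epsilon}{4q}$. Put $w=2ct$. Since $q/p_2=Pe^{-w}/p_1$, minimizing over $w$ gives
$$\frac{cg+Lq}{p_2}=\frac{p_1w}2+\frac{LP}{p_1}e^{-w}\ge\frac{p_1}2\Big(1+\log\frac{2LP}{p_1^2}\Big).$$
From $\epsilon\le q$ we get $LP\ge2$, so the right side increases in $p_1$. Under (G), it therefore exceeds $1.13$.

Under (S), we have $LP\ge2.9$. To see this, use $\epsilon/q<0.08$ for $t\le4$ and $\epsilon/q\le1$ for $t\ge4$. As $p_1\ge\frac12$, the right side exceeds $1.03$.

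*Case 4: (S) with $c>\frac12$.* By (3) and (9),
$$\tau/2<\Delta\le(1-c)(2\epsilon+\nu\bar\Lambda)-\epsilon\le(1-c)\nu\bar\Lambda .$$
Thus $\nu\bar\Lambda>\tau=P(1-e^{-t})$, and so
$$\frac{2t^2}{6.55(t+2)}>1-e^{-t}.$$
The left side is convex, the right side is concave, and both vanish at $0$. The inequality fails at $t=4.6$. Hence $t>4.6$ and $P>0.99$, and we may take $K=0.9$.

Put $s=t(2c-1)>0$. From $p_1=\sigma(-s)$ we get $s\ge2-4p_1$. The bound on $\Delta$ gives
$$p_1\ge P\,\frac{s+2}{t+2}\ge\frac{4P(1-p_1)}{t+2},\qquad\text{so}\qquad p_1\ge\frac{3.96}{t+6}.$$
The function $(t+2-4p_1)p_1$ increases for $p_1\le\frac12$. Therefore
$$\frac{cg}{p_2}=\frac{(t+s)p_1}2\ge\frac{(t+2-4p_1)p_1}2\ge\frac{1.98\,(t+0.5)}{t+6}>0.9 .$$
Finally, $z\Theta\le0.9(\Delta+2\epsilon)\le0.9(p_2+q)$ and $0.9q<\frac67g^*$. This gives (7).

**The remaining assertions.** The function $J$ does not involve $(\pi_{jn})$. The constraints are active because $R<\sqrt2$, so the memorization equals $C_{MD}\rho_*$. Counting ties as errors, the clean error is
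$$\mathbb P\Big(\sqrt2\rho_*\max_{i\ne1}(\zeta_i-\zeta_1)\ge1\Big).$$
This is nondecreasing in $\rho_*$, and strictly increasing for Gaussian shapes. ∎

## C Theoretical support for Theorem 4.4

**Part 1.** Choose $1<\nu_1<\nu'<\nu_0$. Then choose $s>0$ so small that $\nu_1\nu'(1-s)^2>1$ and $\eta:=\nu's(1-s)<1$. Let $X$ equal $\sqrt{(1-s)/s}$ with probability $s$, and $-\sqrt{s/(1-s)}$ otherwise. Put $\xi_1=-\xi_2=X(\hat h_2-\hat h_1)/\sqrt2$.

Let $\delta\to0$, and choose $\alpha$ with $t_\alpha=t_0\nu_1/\nu_0$. Then $t_\alpha\to\infty$ and $\alpha/\delta\to\infty$. Since $\operatorname{lse}(tu)/t\to\max_iu_i$, we get
$$f(\rho)\to\mathbb E(2\rho X-1)_+,\qquad \Gamma(R)\to(1-\sqrt2R)_+ .$$
So for $\nu\in\{\nu_0,\nu_1\}$, the function $J$ converges pointwise to
$$2\sqrt{s(1-s)}\,(\rho-\rho_1)_++2\sqrt{\eta/\nu}\,\big(\tfrac12\sqrt{\eta\nu}-\rho\big)_+,\qquad \rho_1=\tfrac12\sqrt{\tfrac s{1-s}} .$$
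By the choice of $s$, we have $\rho_1<\frac12\sqrt{\eta\nu_1}$. Comparing slopes, the limit has the unique minimizer $\rho_1$ for $\nu=\nu_0$, and $\frac12\sqrt{\eta\nu_1}$ for $\nu=\nu_1$. By convexity, the minimizers of $J$ converge to these values. Hence $\rho_*(\alpha)>\rho_*(0)$ for small $\delta$.

**Part 2.** Let $\delta\to1$, so that $t_0\to0$. Choose $t_\alpha=t_0/\nu_0$, so that LS has $\nu=1$. Then $\Lambda\to0$, and all class probabilities tend to $1/N$. For $\nu\in\{1,\nu_0\}$, equations (3) and (9) give
$$x\to\frac1{1+\nu},\qquad z\to\frac N{(N-1)(1+\nu)} .$$
Hence $\rho_*^2=\eta\nu(x^2+z^2)/2$ tends to a fixed positive multiple of $\nu/(1+\nu)^2$. This is larger at $\nu=1$ than at $\nu=\nu_0$.

**Part 3.** Take $\xi_n=\pm\hat h_n$ with equal probabilities, and $\eta=1/N$. Put $L=\log N$. Fix $\alpha$, let $s=1-\alpha-\delta$, and let $N\to\infty$. Then
$$P\to s,\qquad t=L+\log\frac s{1-s}+o(1),\qquad t\rho_*\le t\sqrt{\eta\nu}\to0 .$$
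Thus $\Lambda\sim ts(1-s)$, and (9) gives $\beta/\epsilon=(11s(1-s)+o(1))/L$.

By (3), $y\le\beta/m=O(1/L)$. Also $p_0/q=1+O(\Delta)$ and $\Delta\le\beta$, so $p_2=e^{ty}p_0=O(1/N)$. Using (3) again gives $z=1-\beta/\epsilon+o(1/L)$. Moreover,
$$e^{t(x-1)}=\frac{p_1q}{Pp_0}=1+O(1/L),$$
so $x=1+O(L^{-2})$. Therefore
$$\frac{t_0}{\eta\nu_0}\,\rho_*^2=\frac{t(x^2+z^2)}2=L+\log\frac s{1-s}-11s(1-s)+o(1).$$
The function $\log\frac s{1-s}-11s(1-s)$ has derivative $6.25-6.6<0$ at $s=\frac15$. So there are two fixed values of $\alpha$ near $\frac45-\delta$ such that, for all large $N$, the larger one has the larger dilation. ∎

## D Theoretical support for Theorem 4.5

Put $\theta=1-1/\gamma$ and $\bar\rho=\sqrt{\eta\nu_0}$. For LS, $F$ is strictly increasing and $\Gamma$ vanishes beyond $\sqrt2$, so every minimizer has $\rho\le\bar\rho/\gamma$. For CE, $f\ge0$ by Jensen's inequality. It therefore suffices to prove, at $t=t_0$, that
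$$f(\bar\rho)<\eta\,\Gamma(\sqrt2/\gamma). \tag{12}$$

Define
$$\mathcal B(Z)=\mathrm{KL}\big(p(e_1)\,\|\,p(e_1+Z)\big)=t^2\int_0^1(1-s)\operatorname{Var}_{p(e_1+sZ)}(Z)\,ds$$
and its binary counterpart
$$b(w)=w^2\int_0^1(1-s)\,\sigma'(sw-t)\,ds .$$

The ratio $b(w)/w^2$ is nondecreasing on $(-\infty,2t]$. This fact underlies the inequality of Kearns and Saul (1998); see also Schlemm (2014). To verify it, put $k=wb'-2b$. Then $k(0)=k'(0)=k(2t)=0$ and $k''(w)=w\sigma''(w-t)$. So $k\le0$ on $(-\infty,0]$ and $k\ge0$ on $[0,2t]$. The derivative of the ratio is $k/w^3$.

**Lower bound on $\Gamma$.** Let $u=e_1+Z\ge0$ satisfy $\|u-e_2\|\le\sqrt2/\gamma$. The Cauchy–Schwarz inequality gives $Z_2-Z_1\ge2\theta$, and so $\|Z\|^2\ge2\theta^2$. The chain rule for relative entropy, applied to the event $\{1,2\}$, gives
$$\mathcal B(Z)\ge(P+q)\,b(2t\theta)\ge\tfrac2N\,b(2t\theta).$$
Since $\langle\nabla\phi(e_1),Z\rangle\ge0$, we conclude that
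$$t\,\Gamma(\sqrt2/\gamma)\ge\tfrac2N\,b(2t\theta)+\epsilon t\theta^2 .$$

**Upper bound on $f$.** At $\rho=\bar\rho$, the rescaled displacements $v/\|h_1\|$ have norm at most
$$l:=\theta\sqrt{\frac{2\eta}{N(N-1)}} .$$
Put $w_0=\sqrt2\,tl\le2t\theta$. We claim that $\mathcal B(Z)\le(N-1)b(w_0)$ whenever $\|Z\|\le l$.

For $N=2$, this follows from the monotonicity of $b(w)/w^2$. For $N\ge3$, we have $w_0\le t$, so class $1$ remains most likely under $p=p(e_1+sZ)$. Gershgorin's theorem then gives
$$\operatorname{Var}_p(Z)\le2l^2\sum_{i\ne1}p_1p_i\le2l^2(N-1)\,\sigma'(sw_0-t).$$
Integration proves the claim. Consequently,
$$t\,f(\bar\rho)\le(N-1)b(w_0)+\frac{\epsilon tl^2}2\le\frac\eta N\,b(2t\theta)+\frac{\eta\epsilon t\theta^2}2 .$$
The two bounds give (12). ∎
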